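# Follow-the-Perturbed-Leader with Fréchet-type Tails: Exact Stochastic Regret Away from Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Perturbed-Leader (FTPL) with Fréchet-type perturbations of index $\alpha>1$ is minimax optimal in adversarial bandits, and its stochastic regret is logarithmic when $\alpha=2$. For the other indices, Lee, Honda, Ito and Oh (2024) proved polynomial upper bounds. This paper determines how far those bounds can be improved. For $\alpha<2$ their bound is tight, and we give the leading constant. For $\alpha>2$ and positive mean losses $\mu_i$, the regret has order
$$\sum_{i\ne i^*}\Delta_i^{-\frac1{\alpha-1}}\Big(\frac TK\Big)^{\frac{\alpha-2}{2(\alpha-1)}}(\log T)^{-\log_\alpha(\mu_i/\mu_{i^*})}.$$
Thus the known bound is loose on every fixed instance, yet it cannot be improved uniformly over instances by more than a constant. When the tail is asymptotic to a power, we also find the regret up to a factor $1+o(1)$. Its leading coefficient is a periodic function of $\log\log T$, which we show can be nonconstant. The results cover all polynomially decaying learning rates $t^{-\theta}$, $\theta\in(0,1)$, except one critical exponent.

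## 1 Introduction

In the $K$-armed bandit problem, an agent selects one arm per round and observes only that arm's loss. The optimal regret over $T$ rounds has order $\sqrt{KT}$ against an adversary and order $\sum_{i\neq i^*}\log T/\Delta_i$ for i.i.d. losses with gaps $\Delta_i$. A policy attaining both is said to achieve the Best-of-Both-Worlds (BOBW). The standard example is Tsallis-INF (Zimmert and Seldin, 2021).

FTPL replaces the optimization step of Tsallis-INF by a random perturbation. Following a conjecture of Kim and Tewari (2019), Honda et al. (2023) proved BOBW for Fréchet perturbations of shape 2. Lee et al. (2024) extended the adversarial guarantee to a class $\mathfrak D_\alpha$ of Fréchet-type distributions for every $\alpha>1$, and the stochastic guarantee to $\mathfrak D_2$. For the remaining indices and the learning rate $\eta_t=c_0K^{1/\alpha-1/2}/\sqrt t$, their Theorem 6 bounds the stochastic regret by
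$$\mathcal O\Big(\sum_{i\ne i^*}\Delta_i^{1-\alpha}(T/K)^{1-\frac\alpha2}\Big)\ \ (1<\alpha<2),\qquad \mathcal O\Big(\sum_{i\ne i^*}\Delta_i^{-\frac1{\alpha-1}}(T/K)^{\frac{\alpha-2}{2(\alpha-1)}}\Big)\ \ (\alpha>2).\tag{1}$$

The same powers of $T$ appear in later work on semi-bandits (Chen et al., 2026; Chen and Honda, 2026). Lee et al. (2026) obtain BOBW for all $\alpha>1$, but with a different policy whose learning rate depends on the data. To our knowledge, (1) has been neither improved nor matched by a lower bound.

For $\alpha>2$, it is not even evident that the regret is unbounded. If the estimated gaps stayed near their means, a suboptimal arm would be played with probability about $t^{-\alpha/2}$, which is summable. Any lower bound must therefore come from the fluctuations of the estimator.

The closest analyses of these fluctuations concern $1/2$-Tsallis-INF, the counterpart of $\alpha=2$. Zhan et al. (2026) use a Lyapunov function to bound the probability that the wrong arm leads. For two arms, Riou and Honda (2026) express the coefficient of $\log T$ through the stationary distribution of a jump process. For $\alpha>2$, the corresponding invariant measure has infinite mass, and the regret depends on how that mass diverges.

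**Contribution.** We determine the order of the stochastic regret for every distribution in $\mathfrak D_\alpha$ with $\alpha\ne2$ and any number of arms. For $\alpha>2$, the upper bound strictly improves (1). It matches the lower bound up to constants independent of $K$ and the gaps, once $T$ exceeds a polynomial in the inverse minimum gap. We then obtain exact first-order asymptotics and prove that the normalized regret can oscillate forever.

## 2 Preliminaries

### 2.1 Problem formulation

The loss vectors $\ell_t\in[0,1]^K$ are i.i.d. with mean $\mu$. We assume that the optimal arm is unique and label it $i^*=1$. Let $\Delta_i=\mu_i-\mu_1$ and $\Delta_{\min}=\min_{i\ne1}\Delta_i$. If $N_i(T)$ is the expected number of plays of arm $i$ in $T$ rounds, the pseudo-regret is $\mathcal R(T)=\sum_i\Delta_iN_i(T)$.

We write $\mathbb E_t$ for expectation given the history before round $t$, and $x^\pm=\max(\pm x,0)$. The relation $f\sim g$ means $f/g\to1$.

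### 2.2 Follow-the-Perturbed-Leader policy

FTPL draws i.i.d. perturbations $r_{t,i}$ with distribution function $F$ and plays
$$I_t=\arg\min_i\{\hat L_{t,i}-r_{t,i}/\eta_t\},\qquad \hat L_t=\sum_{s<t}\hat\ell_s,\qquad \eta_t=\eta t^{-\theta},$$
where $\eta>0$ and $\theta\in(0,1)$. Let $w_{t,i}$ be the conditional probability that $I_t=i$.

Geometric resampling (Neu and Bartók, 2016) sets $\hat\ell_{t,i}=\mathbb 1[I_t=i]\,\ell_{t,i}m_t$. Given the past and $I_t$, the count $m_t\ge1$ is geometric with parameter $w=w_{t,I_t}$ and independent of $\ell_t$. Under this conditioning,
$$\mathbb E[wm_t]=1,\qquad \mathbb E[(wm_t)^2]\le2,\qquad \Pr[wm_t>x]\le e^{1-x}.\tag{2}$$
The estimated gap $D_{t,i}=\hat L_{t,i}-\hat L_{t,1}$ therefore has mean $\Delta_i(t-1)$.

### 2.3 Fréchet-type tails

**Assumption 1.** $F$ is continuous and supported on $[0,\infty)$. The tail $\bar F=1-F$ is regularly varying with index $-\alpha<0$, that is, $\bar F(sx)/\bar F(x)\to s^{-\alpha}$ for all $s>0$. Moreover, $x^\alpha\bar F(x)$ is bounded away from $0$ and $\infty$ for large $x$.

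This assumption is in force throughout. Every member of $\mathfrak D_\alpha$ satisfies it, the last condition being the quantile bound in Assumption 3 of Lee et al. (2024). The perturbations enter our analysis only through the following lemma.

**Lemma 1.** *Let $\lambda=\eta_t(\hat L_{t,i}-\min_j\hat L_{t,j})$. Then $c_{F,K}(1+\lambda)^{-\alpha}\le w_{t,i}\le\bar F(\lambda)$ for a constant $c_{F,K}>0$. Also, $w_{t,i}/\bar F(\lambda)\to1$ as $\lambda\to\infty$, uniformly in the other coordinates.*

*Proof.* For every $x\ge0$ we have $F(x)^{K-1}\bar F(\lambda+x)\le w_{t,i}\le\bar F(\lambda)$. Take $x$ to be a median for the first claim and $x=\sqrt\lambda$ for the second. ∎

We also use Karamata's theorem (Bingham et al., 1987): if $h$ is regularly varying with index $p>-1$, then $\sum_{t\le T}h(t)\sim Th(T)/(p+1)$.

## 3 Main result

The behavior of FTPL changes at $\alpha(1-\theta)=1$, which is $\alpha=2$ for the usual rate $\theta=1/2$. Above this threshold, and for $\mu_1>0$, define
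$$q=\frac{\alpha}{\alpha-1},\qquad \gamma=1-\theta q\in(0,1),\qquad \kappa_i=\log_\alpha\frac{\mu_i}{\mu_1}.$$

**Theorem 2.** *Let $\alpha(1-\theta)>1$ and $\mu_1>0$. There are $c,C>0$ depending only on $(F,\theta,\mu_1)$, and $C',p$ depending also on $(K,\eta)$, such that for all $i\ne1$ and $T\ge C'\Delta_{\min}^{-p}$,*
$$c\,\frac{\eta^q\,T^\gamma}{\Delta_i^{q}(\log T)^{\kappa_i}}\ \le\ N_i(T)\ \le\ C\,\frac{\eta^q\,T^\gamma}{\Delta_i^{q}(\log T)^{\kappa_i}}.$$

For the learning rate in (1), $\gamma=\frac{\alpha-2}{2(\alpha-1)}$ and $\eta^q=c_0^qK^{-\gamma}$, which gives the formula in the abstract. It has three consequences.

- On a fixed instance, (1) overestimates the regret by a power of $\log T$. Only the second-best arms contribute to the leading order.
- Since $\kappa_i\le\Delta_i/(\mu_1\log\alpha)$, the bound (1) is attained up to a constant whenever $T\ge C'\Delta_{\min}^{-p}$ and $\log\log T\le1/\max_i\Delta_i$. This range is nonempty for small equal gaps.
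- Adding a constant to all losses changes the order of the regret, although it preserves the gaps.

The next theorem identifies the leading coefficient. Let $\ell$ have the loss distribution of arm $i$, and let $\mathsf e,\mathsf e'$ be standard exponential variables. Consider the equation
$$V\overset{d}{=}\frac{V^\alpha}{(V+\ell\mathsf e)^{\alpha-1}}+(\alpha-1)\mu_1\mathsf e',\tag{3}$$
where the four variables on the right are independent.

**Theorem 3.** *Let $\alpha(1-\theta)>1$, $\mu_1>0$, $x^\alpha\bar F(x)\to a$ and $i\ne1$. Exactly one law on $(0,\infty)$ with finite mean solves (3). There is a continuous, positive, $1$-periodic function $P_i$ such that*
$$\mathbb E\big[V^{-q}\,\mathbb 1[V\ge e^{-(\alpha-1)z}]\big]\sim H_i(z):=z^{\kappa_i}P_i(\log_\alpha z)\qquad(z\to\infty),$$
*and*
$$N_i(T)\sim\frac{a^{1-q}\,\eta^q\,T^\gamma}{\gamma\,H_i(\gamma\log T)}.$$
*If $\alpha>2$ and the law of $\ell$ is fixed, then $\max P_i/\min P_i\to\infty$ as $\mu_1\downarrow0$.*

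The function $P_i$ depends only on $\alpha$, $\mu_1$ and the law of $\ell$. As an example, take Fréchet perturbations with $\alpha>2$, the rate $\theta=1/2$, and two arms with deterministic losses $\mu_1$ and $1$. For all small $\mu_1>0$, the ratio $\mathcal R(T)(\log T)^{\kappa_2}/T^\gamma$ stays between positive constants but has no limit.

Below the threshold, the estimated gaps concentrate.

**Theorem 4.** *If $\alpha(1-\theta)<1$, then for every $i\ne1$,*
$$N_i(T)\sim\frac{T\,\bar F(\eta\Delta_iT^{1-\theta})}{1-\alpha(1-\theta)}.$$

In the setting of (1), with $x^\alpha\bar F(x)\to a$, this reads
$$\mathcal R(T)\sim\frac{2a}{(2-\alpha)c_0^\alpha}\sum_{i\ne1}\Delta_i^{1-\alpha}(T/K)^{1-\frac\alpha2}.$$
By Theorems 2 and 4, the regret is polynomial on every instance with $\mu_1>0$ unless $\theta=1-1/\alpha$. In particular, index 2 is necessary for BOBW with a $1/\sqrt t$ learning rate.

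The condition $\mu_1>0$ cannot be removed.

**Proposition 5.** *If $\alpha(1-\theta)>1$ and $\mu_1=0$, then $\mathcal R(T)=\Theta(\log\log T)$, with instance-dependent constants.*

**Remark 6.** For $\alpha>1$, Tsallis-INF with regularizer $-q\sum_iw_i^{1/q}$ has $w_{t,i}=(\lambda+z_t)^{-\alpha}$ for some $z_t\in[1,K^{1/\alpha}]$. It thus satisfies Lemma 1 with $\bar F(x)=(1+x)^{-\alpha}$. Exact importance weighting, $m_t=1/w$, satisfies (2). All four results therefore hold for that policy, with $\mathsf e$ replaced by $1$ in (3).

## 4 Proof outline

This section states the key lemmas and derives Theorems 2 and 4 from them. The lemmas are proved in Appendices A and B, Theorem 3 in Appendix C, and Proposition 5 in Appendix D.

Unless stated otherwise, $c$ and $C$ depend only on $(F,\theta,\mu_1)$. The notation $O(\cdot)$ hides a factor $C'\Delta_{\min}^{-p}$ as in Theorem 2, which may also depend on auxiliary parameters fixed in the proof. The letter $\delta$ denotes a positive exponent independent of $T$ and the gaps.

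### 4.1 Separation of the optimal arm

We first show that only boundedly many rounds, in expectation, have a small estimated gap. Statements of this kind for $1/2$-Tsallis-INF are due to Zhan et al. (2026) and Riou and Honda (2026).

**Lemma 7.** *Let $\beta\in(0,1)$ and $\zeta\in[0,1)$. Suppose either that $\alpha(1-\theta)<\beta$, or that $\zeta=0$ and $\alpha(\beta-\theta)<\beta$. Then $Z_{t,j}=D_{t,j}-\zeta\Delta_jt$ satisfies*
$$\sum_{t=1}^\infty\Pr\Big[\min_{j\ne1}Z_{t,j}\le t^\beta\Big]=O(1),\qquad \sup_{t,j}\mathbb E[Z_{t,j}^-]=O(1).$$

### 4.2 Balance inequality

Assume $\alpha(1-\theta)>1$ and $\mu_1>0$. Fix $i\ne1$ and drop it from $D_t,w_t,\Delta,\kappa$. Let $\rho=\mu_i/\mu_1=\alpha^\kappa$, and note that $c\Delta\le\kappa\le C\Delta$.

The natural scale of the gap is $d_t=\eta_t^{-q}=\eta^{-q}t^{1-\gamma}$, which solves $(\eta_td_t)^\alpha=d_t$. Put $\varepsilon=\min(\gamma,1-\gamma)/(2\alpha+2)$ and
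$$G_t=\{t\ge t_1\ \text{ and }\ D_{t,j}\ge d_tt^{-\varepsilon}\text{ for all }j\ne1\},$$
where $t_1=O(1)$ is large. Lemma 7 with $\zeta=0$ and $\beta=1-\gamma-\varepsilon/2$ gives
$$\sum_t\Pr[G_t^c]=O(1),\qquad \mathbb E[D_t^-]=O(1).\tag{4}$$

On $G_t$, define
$$u_t=D_t/d_t,\qquad v_t=u_t^{1-\alpha},\qquad y_t=\log(e+u_t),\qquad s_t=(\eta_tD_t)^{-\alpha}/w_t.$$
Here arm 1 leads and $\eta_tD_t\ge d_t^{1/\alpha}t^{-\varepsilon}\to\infty$. By Lemma 1, we can choose $t_1$ so that
$$c\le s_t\le C,\qquad d_tw_t=u_t^{-\alpha}/s_t=v_t^q/s_t.\tag{5}$$

Given the past, let $X_t$ be an auxiliary variable with density $\Pr[\ell w_tm>x]/\mu_i$ on $x>0$. Here $\ell$ is a loss of arm $i$, and $m$ is an independent geometric variable with parameter $w_t$. Put
$$Y_t=s_tX_t,\qquad u_t'=u_t+Y_tu_t^\alpha,\qquad \mathcal Ag=\mu_i\mathbb E_t[g(u_t')]-\mu_1g(u_t).$$
For quantities $h_t$ defined on $G_t$, we use the normalized time average
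$$\langle h\rangle=\langle h\rangle_T=\frac{(\log T)^\kappa}{T}\sum_{t\le T}\mathbb E[\mathbb 1_{G_t}h_t].$$

**Lemma 8.** *Fix $\beta\in(0,\gamma)$. Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing and locally Lipschitz, with $g(u)+|g'(u)|=O(1+u^{-2\alpha-1})$. The function may depend on $T$. With $j_T=\operatorname{ess\,sup}_{u\ge T^\beta}u|g'(u)|$, we have for $T\geq t_1$*
$$(\log T)^\kappa\big(\Delta g(T^{2\alpha+2})-j_T\big)-O(T^{-\delta})\ \le\ \langle\mathcal Ag\rangle\ \le\ (\log T)^\kappa\Delta g(T^\beta)+O(T^{-\delta}).$$

Informally, $\log u'\approx\alpha\log u$ for large $u$. The lemma then says that $u_t$ spends $\rho$ times as long in $[x^\alpha,x^{\alpha^2}]$ as in $[x,x^\alpha]$. About $\log_\alpha\log T$ such ranges are occupied, and the arm is played mainly in the lowest ones. These receive a fraction $\rho^{-\log_\alpha\log T}=(\log T)^{-\kappa}$ of the rounds. The next lemma makes this precise.

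**Lemma 9.** *For $T\ge C'\Delta_{\min}^{-p}$,*
$$\langle y^{-\kappa-1/2}\rangle\le C,\qquad c\Delta^{-q}\le\langle v^q\rangle\le C\Delta^{-q},\qquad\langle v^{2q}\rangle\le C\Delta^{-2q}.$$

### 4.3 Proof of Theorem 2

Let $B(T)=\sum_{t\le T}d_t\mathbb E[\mathbb 1_{G_t}w_t]$. By (5), $B(T)=T(\log T)^{-\kappa}\langle v^q/s\rangle$. Since $N_i(T)\ge B(T)/d_T$, Lemma 9 gives the lower bound.

For the upper bound, (4) and summation by parts give
$$N_i(T)=\frac{B(T)}{d_T}+\sum_{t<T}B(t)\Big(\frac1{d_t}-\frac1{d_{t+1}}\Big)+O(1).\tag{6}$$
We have $1/d_t-1/d_{t+1}\le1/(td_t)$ and $B(t)\le td_t$, so the terms with $t<T^{\gamma/2}$ contribute at most $T^{\gamma/2}$.

After enlarging $C'$ and $p$, Lemma 9 applies to every $t\in[T^{\gamma/2},T]$ and gives $B(t)\le C\Delta^{-q}t(\log T)^{-\kappa}$. Since $\sum_{t\le T}1/d_t\le C\eta^qT^\gamma$, these terms sum to the claimed bound. That bound also absorbs $T^{\gamma/2}+O(1)$. ∎

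### 4.4 Proof of Theorem 4

Fix $\beta\in(\alpha(1-\theta),1)$. For every $\zeta\in(0,1)$, Lemmas 1 and 7 give
$$N_i(T)\le\sum_{t\le T}\bar F(\zeta\eta\Delta_it^{1-\theta})+O(1).$$
Karamata's theorem, followed by $\zeta\uparrow1$, proves the upper bound.

Lemma 7 also gives $\mathbb E[(\Delta_it-D_{t,i})^+]\le(1-\zeta)\Delta_it+O(1)$ for every $\zeta<1$. Since $\mathbb E[D_{t,i}]=\Delta_i(t-1)$, it follows that $D_{t,i}/t\to\Delta_i$ in $L^1$. Arm 1 leads with probability tending to one, so $w_{t,i}/\bar F(\eta\Delta_it^{1-\theta})\to1$ in probability. Fatou's lemma and Karamata's theorem give the lower bound. ∎

## 5 Conclusion

For $\alpha<2$, the stochastic bound of Lee et al. (2024) has the correct order on every instance with a unique optimal arm. For $\alpha>2$ and $\mu_1>0$, its $i$-th term can be divided by $(\log T)^{\log_\alpha(\mu_i/\mu_1)}$ and by nothing of larger order. The effect comes from long stretches in which a large importance weight keeps an arm out of play. Our results do not cover multiple optimal arms, or the leading constant at the critical exponent $\theta=1-1/\alpha$.

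## References

- N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- B. Chen and J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- B. Chen, J. Lee, C. Kim and J. Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.
- P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 1999.
- J. Honda, S. Ito and T. Tsuchiya. Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
- B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. NeurIPS, 2019.
- J. Lee, J. Honda, S. Ito and C. Kim. Adaptive learning rates with surrogate probability for Follow-the-Perturbed-Leader. arXiv:2606.06043, 2026.
- J. Lee, J. Honda, S. Ito and M. Oh. Follow-the-Perturbed-Leader with Fréchet-type tail distributions: optimality in adversarial bandits and best-of-both-worlds. COLT, 2024. arXiv:2403.05134.
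- A. Martin-Löf. A limit theorem which clarifies the "Petersburg paradox". *Journal of Applied Probability*, 1985.
- G. Neu and G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.
- C. Riou and J. Honda. The dynamics of Tsallis-INF in stochastic bandits: characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828, 2026.
- J. Zhan, Y. Han and Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proof of Lemma 7

We apply the exponential-weights potential to the estimates produced by FTPL. Let $\tau=\tau_t=t^\beta$ and
$$\Psi_t(z)=\tau_t\log\sum_je^{-z_j/\tau_t},\qquad p_j=\frac{e^{-Z_{t,j}/\tau}}{\sum_ke^{-Z_{t,k}/\tau}}.$$
If $z_1=0$, as holds for $z=Z_t$, then $\Psi_t(z)\ge\max_jz_j^-$.

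**Change of the estimates.** Call arm $j$ *near* if $p_j\ge t^{-2}$. A near arm satisfies $\hat L_{t,j}-\min_k\hat L_{t,k}\le2\tau\log t+\zeta t$. Under either hypothesis, Lemma 1 then gives $1/w_{t,j}=O(\tau t^{-\delta})$. By (2) and $|e^x-1-x|\le x^2e^{|x|}$, for large $t$ and near $j$,
$$\tau\big(\mathbb E_t[e^{\pm\hat\ell_{t,j}/\tau}]-1\big)=\pm\mu_j+O(t^{-\delta}).\tag{7}$$
For every arm, $a_j:=\tau(\mathbb E_t[e^{-\hat\ell_{t,j}/\tau}]-1)$ lies in $[-1,0]$. The increment of the potential is
$$\Psi_t(Z_{t+1})-\Psi_t(Z_t)=\tau\log\sum_jp_je^{(\zeta\Delta_j+\hat\ell_{t,1}-\hat\ell_{t,j})/\tau}.$$

Suppose arm 1 is near. At most one coordinate of $\hat\ell_t$ is nonzero, so for $j\ne1$,
$$e^{(\hat\ell_{t,1}-\hat\ell_{t,j})/\tau}=e^{\hat\ell_{t,1}/\tau}+e^{-\hat\ell_{t,j}/\tau}-1.$$
Using $\log x\le x-1$, the expected increment is at most $\sum_{j\ne1}p_j(\zeta\Delta_j+\mu_1+a_j+O(t^{-\delta}))$.

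If arm 1 is not near, first take $\hat\ell_{t,1}$ out of the logarithm. We obtain the same bound with $j=1$ included in the sum.

In both cases, the arms that are not near contribute $O(t^{-2})$. Hence (7) yields
$$\mathbb E_t[\Psi_t(Z_{t+1})]-\Psi_t(Z_t)\le-\big((1-\zeta)\Delta_{\min}-O(t^{-\delta})\big)(1-p_1)+O(t^{-2}).$$

**Change of $\tau$.** The potential is convex in $\tau$, with derivative $-\sum_jp_j\log p_j$. Use $-p_1\log p_1\le1-p_1$ and $-p_j\log p_j\le2p_j\log t+t^{-2}$. Since $\tau_t-\tau_{t-1}=O(t^{\beta-1})$,
$$\Psi_t(Z_t)-\Psi_{t-1}(Z_t)\le O(t^{-\delta})(1-p_1)+O(t^{-2}).$$

**Summation.** From some $t_0=O(1)$ on, the two bounds give
$$\mathbb E[\Psi_t(Z_{t+1})]-\mathbb E[\Psi_{t-1}(Z_t)]\le-\tfrac12(1-\zeta)\Delta_{\min}\mathbb E[1-p_1]+O(t^{-2}).$$
Up to time $t_0$ the expected potential is $O(1)$, because $\mathbb E[\hat L_{t,1}]\le t$. Thus the expected potential is $O(1)$ at all times, and $\sum_t\mathbb E[1-p_1]=O(1)$. Finally, if $Z_{t,j}\le\tau$ for some $j\ne1$, then $p_j\ge p_1/e$, so $1-p_1\ge1/(1+e)$. ∎

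## B Proofs for the balance inequality

### B.1 Proof of Lemma 8

Extend $g$ to $\mathbb R$ by $\tilde g(u)=g(u\vee T^{-\varepsilon})$. Both $\tilde g$ and its Lipschitz constant are bounded by some $L=O(T^{(2\alpha+1)\varepsilon})$. Define
$$f(u)=\int_0^u\tilde g(x)\,dx,\qquad \Pi_t(D)=d_tf(D/d_t).$$
We have $f(T^\beta)=O(L+T^\beta)$. The choice of $\varepsilon$ therefore ensures that $LT^\gamma$ and $d_Tf(T^\beta)$ are $O(T^{1-\delta})$. We telescope from $\Pi_1(D_1)=0$ to $\Pi_T(D_{T+1})$.

**Change of the gap.** Let $m^{(j)}$ be geometric with parameter $w_{t,j}$, and let probabilities be conditional on the past. Then
$$\begin{aligned}\mathbb E_t[\Pi_t(D_{t+1})]-\Pi_t(D_t)={}&\int_0^\infty\tilde g\Big(\frac{D_t+x}{d_t}\Big)w_{t,i}\Pr[\ell_{t,i}m^{(i)}>x]\,dx\\&-\int_0^\infty\tilde g\Big(\frac{D_t-x}{d_t}\Big)w_{t,1}\Pr[\ell_{t,1}m^{(1)}>x]\,dx.\end{aligned}$$
The two weights have total masses $\mu_i$ and $\mu_1$, so this expression is at most $L$ in absolute value.

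On $G_t$, the first integral equals $\mu_i\mathbb E_t[g(u_t')]$ by (5). The second weight has first moment at most $1/w_{t,1}=O(1)$ there, so the second integral is $\mu_1g(u_t)+O(L/d_t)$. By (4), the expected increments sum to
$$\sum_{t\le T}\mathbb E[\mathbb 1_{G_t}\mathcal Ag]+O(T^{1-\delta}).$$

**Change of the scale.** With $u=D/d$, the derivative of $d\,f(D/d)$ in $d$ is
$$f(u)-u\tilde g(u)=\int_0^{u^+}x|\tilde g'(x)|\,dx\in\big[0,\ f(T^\beta)+j_Tu^+\big].$$
Since $d_{t+1}/d_t-1\le1/t$ and $\mathbb E[D_{t+1}^+]\le t$,
$$0\le\sum_{t<T}\mathbb E[\Pi_{t+1}(D_{t+1})-\Pi_t(D_{t+1})]\le j_TT+O(T^{1-\delta}).$$

**Terminal value.** Let $\bar D=T^{2\alpha+2}$. We may assume $d_T\ge1$, and then
$$g(\bar D)(D\wedge\bar D)-LD^-\le\Pi_T(D)\le d_Tf(T^\beta)+g(T^\beta)D^+.$$
By (4), $\mathbb E[D_{T+1}^-]=O(1)$ and $\mathbb E[D_{T+1}^+]=\Delta T+O(1)$.

It remains to show that $\mathbb E[D_{T+1}\wedge\bar D]\ge\Delta T-O(1)$. We have
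$$D_{T+1}\wedge\bar D\ge\sum_{t\le T}(\hat\ell_{t,i}\wedge T^{2\alpha+1})-\hat L_{T+1,1}.$$
The event $\hat L_{t,i}\le T^2$ has probability at least $1-1/T$. On it, $\mathbb E_t[\hat\ell_{t,i}^2]\le2/w_t=O(T^{2\alpha})$. Since $x\wedge z\ge x-x^2/z$, each summand has mean at least $\mu_i-O(1/T)$.

Combining the three parts and multiplying by $(\log T)^\kappa/T$ proves the lemma. ∎

### B.2 Proof of Lemma 9

We omit the index $t$ and write $v',y'$ for the values of $v,y$ at $u'$. By (2) and (5), $Y$ has a conditional density bounded by $Ce^{-cx}$. Since $v'=v(1+Y/v)^{1-\alpha}$, we have $c(v\wedge Y)\le v-v'\le C(v\wedge Y)$, and hence
$$c(v\wedge1)\le\mathbb E_t[v-v']\le C(v\wedge1).\tag{8}$$
Also $c(Y\wedge1)(e+u)^\alpha\le e+u'\le(1+Y)(e+u)^\alpha$. Therefore
$$y'\ge y,\qquad y'=\alpha y+J,\qquad\mathbb E_t[J^2]\le C.\tag{9}$$
We apply Lemma 8 with $\beta=\gamma/2$ to four kinds of test functions.

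**Step 1: upper bound on the time spent at small $u$.** Let $g=h(y)^{-\kappa}$ with $h(y)=A+y+\sqrt y$. For a large constant $A$, concavity and (9) give
$$\mathbb E_t[h(y')]\le h(\alpha y+C)\le\alpha h(y)-(\alpha-\sqrt\alpha)\sqrt y.$$
By Jensen's inequality and $\mu_i\alpha^{-\kappa}=\mu_1$,
$$\mathcal Ag\ge\mu_1\big((h(y)-c\sqrt y)^{-\kappa}-h(y)^{-\kappa}\big)\ge c\Delta y^{-\kappa-1/2}.$$
Lemma 8 gives $\langle\mathcal Ag\rangle\le C\Delta+O(T^{-\delta})$. Thus
$$\langle v\wedge1\rangle\le C\langle y^{-\kappa-1/2}\rangle\le C.\tag{10}$$

**Step 2: the matching lower bound.** Now let $g=h(y)^{-\kappa}$ with $h(y)=(y-A)\vee1$. Choose the constant $A\geq0$ so that $\mathbb E_t[J]+(\alpha-1)A\ge1$ always. For $y\ge A+1$,
$$h(y')=\alpha h(y)(1+W),\qquad W=\frac{J+(\alpha-1)A}{\alpha h(y)}\ge\frac1\alpha-1.$$
On this range of $W$, Taylor's theorem gives $(1+W)^{-\kappa}\le1-\kappa W+C\kappa W^2$. Hence
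$$\mathcal Ag=\mu_1g\,\mathbb E_t[(1+W)^{-\kappa}-1]\le\mu_1\kappa g\Big(-\frac1{\alpha h(y)}+\frac C{h(y)^2}\Big),$$
which is nonpositive once $y$ exceeds a constant. Monotonicity gives $\mathcal Ag\le\Delta g\le\Delta$ everywhere, so $\mathcal Ag\le C\Delta(v\wedge1)$.

On the other hand, Lemma 8 gives $\langle\mathcal Ag\rangle\ge c\Delta-C\Delta/\log T-O(T^{-\delta})$. Thus
$$\langle v\wedge1\rangle\ge c.\tag{11}$$

**Step 3: upper bounds on moments.** If $g(u)$ and $u|g'(u)|$ decay polynomially as $u\to\infty$, Lemma 8 reads
$$\Delta\langle g(u)\rangle=\mu_i\langle g(u)-g(u')\rangle+O(T^{-\delta}).\tag{12}$$
Take $g=v^n$ with $n\in\{q,2q\}$. (Riou and Honda (2026) also use inverse powers of the gap as test functions.) We have $v^n-v'^n\le nv^{n-1}(v-v')$. By (8), (10) and Hölder's inequality, the finite number $x=\langle(\Delta v)^n\rangle$ satisfies
$$x\le C\langle(\Delta v)^{n-1}(v\wedge1)\rangle+O(T^{-\delta})\le Cx^{1-1/n}+O(T^{-\delta}).$$
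Hence $x\le C$.

**Step 4: lower bound on the $q$-th moment.** Take $g=v\wedge\omega$ in (12), with $\omega\ge1$. By (8), there is a constant $c_1>0$ such that
$$c_1\langle(v\wedge1)\mathbb 1[v\le\omega]\rangle\le\Delta\omega\langle v\wedge1\rangle+O(T^{-\delta}).$$
If $\Delta\le c_1/2$, choose $\omega=c_1/(2\Delta)$. Then (11) gives $\langle\mathbb 1[v>\omega]\rangle\ge c$, so $\langle v^q\rangle\ge c\Delta^{-q}$.

If $\Delta>c_1/2$, it suffices to show $\langle v^q\rangle\ge c$. By (10), rounds in which $u$ exceeds a large constant contribute at most half of the lower bound in (11). In the other rounds, $v^q\ge c(v\wedge1)$. ∎

## C Proof of Theorem 3

The instance is now fixed, and $C'$ may depend on it and on the test functions chosen. Multiplying both the perturbations and $\eta$ by $a^{-1/\alpha}$ leaves the policy unchanged and replaces $\eta^q$ by $a^{1-q}\eta^q$. We may therefore assume $a=1$.

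Uniformly on $G_t$, we then have $s_t\to1$ and $w_t\to0$. By dominated convergence of densities, the conditional law of $Y_t$ converges in total variation, uniformly on $G_t$, to that of a variable $Y$ with density
$$\Pr[\xi>x]/\mu_i,\qquad\xi=\ell\mathsf e.$$
Let $Q$ be the Markov kernel $u\mapsto u+Yu^\alpha$.

### C.1 Limits of the occupation measure

Define a measure $\nu_T$ on $(0,\infty)$ by $\nu_T(h)=\langle h(u)\rangle_T$, and let $\Xi(u)=u^{-2\alpha}+y^{-\kappa-1/2}$. Lemma 9 bounds $\nu_T(\Xi)$. Every sequence of horizons tending to infinity therefore has a subsequence, and a measure $\nu$ with $\nu(\Xi)<\infty$, such that
$$\nu_T(h)\to\nu(h)\quad\text{for all continuous }h\text{ with }h=o(\Xi)\text{ at }0\text{ and }\infty.\tag{13}$$
By the Arzelà–Ascoli theorem, the convergence is uniform over locally equicontinuous families with a common $o(\Xi)$ envelope. In particular,
$$\langle v^q/s\rangle_T\to\Lambda:=\nu(u^{-\alpha})\in(0,\infty).$$

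Let $g$ be nonincreasing, Lipschitz and zero for large $u$. Lemma 8 gives $\langle\mathcal Ag\rangle\to0$, so $\nu(g)=\rho\nu(Qg)$. Such functions determine the measure, and hence
$$\nu=\rho\,\nu Q.\tag{14}$$

Let $U$ have law $u^{-\alpha}\nu(du)/\Lambda$, independently of $\xi$. Put
$$V=U^{1-\alpha},\qquad\Phi=(U+\xi U^\alpha)^{1-\alpha}=\frac{V^\alpha}{(V+\xi)^{\alpha-1}},\qquad b=(\alpha-1)\mu_1.$$
Inserting the density of $Y$ in (14) shows that $\nu$ has density $(\Lambda/\mu_1)\Pr[U<u<U+\xi U^\alpha]$. After a change of variables, $V$ has density
$$f_V(v)=\Pr[\Phi<v<V]/b.\tag{15}$$
Since $\Phi\le V$, taking Laplace transforms gives $(1+b\lambda)\mathbb E[e^{-\lambda V}]=\mathbb E[e^{-\lambda\Phi}]$. This is equation (3). Moreover, $\mathbb E[V]=\nu(u^{1-2\alpha})/\Lambda<\infty$.

Uniqueness follows from the usual contraction argument for random recursions (cf. Diaconis and Freedman, 1999). With $x=\xi/V$, we have $\partial\Phi/\partial V=(1+\alpha x)(1+x)^{-\alpha}$. This lies in $(0,1]$ and is below $1$ when $\xi>0$. Suppose two distinct solutions with finite means existed. Couple them optimally in $L^1$ and apply (3) with common $(\xi,\mathsf e')$. This gives a strictly better coupling of the same laws, a contradiction.

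Thus $\nu=\Lambda\nu_0$, where $\nu_0(du)=u^\alpha\Pr[U\in du]$ does not depend on the subsequence.

### C.2 The periodic function

The periodicity arises from a discrete scaling relation, as it does in the St. Petersburg game (Martin-Löf, 1985). Let
$$M(z)=\nu_0(\log u\le z)=\mathbb E\big[V^{-q}\mathbb 1[V\ge e^{-(\alpha-1)z}]\big].$$
This function is continuous, and $M(z)\le C'(1+z^+)^{\kappa+1/2}$ because $\nu_0(\Xi)<\infty$.

Let $S=\sum_{n\ge1}\alpha^{-n}\log Y^{(n)}$ for independent copies $Y^{(n)}$ of $Y$. All moments of $S$ are finite, and $\alpha S\overset d=\log Y+S$. Consider the continuous function
$$\tilde M(z)=\mathbb E[M(z-S)]=\int\Pr[\log u+S\le z]\,\nu_0(du).$$
By (14), with $v=u^{1-\alpha}$,
$$\rho^{-1}\tilde M(\alpha z)=\int\Pr[\alpha\log u+\log(Y+v)+S\le\alpha z]\,\nu_0(du).$$
Replacing $Y+v$ by $Y$ turns the right side into $\tilde M(z)$. Since $Y$ has a nonincreasing density, the total variation distance between $Y+v$ and $Y$ is $\Pr[Y\le v]\le(v\wedge1)/\mu_i$. Hence
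$$|\rho^{-1}\tilde M(\alpha z)-\tilde M(z)|\le\nu_0(v\wedge1)/\mu_i<\infty.$$

It follows that $\rho^{-n}\tilde M(\alpha^nz)$ converges uniformly to a continuous nondecreasing function $H$ with
$$H(\alpha z)=\rho H(z),\qquad|H-\tilde M|\le\nu_0(v\wedge1)/\Delta.\tag{16}$$
For $z>0$, we can thus write $H(z)=z^\kappa P(\log_\alpha z)$ with $P$ continuous and $1$-periodic.

If $H$ vanished at some $z>0$, monotonicity and scaling would make it vanish identically. Then $\nu_0$ would be a finite nonzero measure, which contradicts (14) since $\rho>1$. So $P>0$.

Finally, fix $\epsilon>0$. The polynomial bound on $M$ and the moments of $S$ give
$$\tilde M((1-\epsilon)z)-o(1)\le M(z)\le\tilde M((1+\epsilon)z)/\Pr[S\le\epsilon z].$$
Since $P$ is positive and uniformly continuous, $M(z)\sim H(z)$.

### C.3 The normalization

We now determine $\Lambda$ along the subsequence of C.1. Let $k:\mathbb R\to[0,1]$ be nonincreasing and Lipschitz, equal to $1$ on $(-\infty,x_0]$ and to $0$ on $[x_1,\infty)$. The function $\psi(x)=\sum_{n\ge0}\rho^nk(x+n)$ is nonincreasing and satisfies
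$$\psi(x)-\rho\psi(x+1)=k(x),\qquad\psi(x)+|\psi'(x)|\le C'\rho^{-x}.$$
In terms of $y=\log(e+u)$, define
$$k_T(y)=k\Big(\log_\alpha\frac y{\gamma\log T}\Big),\qquad g_T(y)=(\log T)^{-\kappa}\psi\Big(\log_\alpha\frac y{\gamma\log T}\Big).$$
Then $g_T\le C'y^{-\kappa}$ and $|dg_T/dy|\le C'y^{-\kappa-1}$, uniformly in $T$. Also,
$$\rho g_T(y')-g_T(y)=r_T-(\log T)^{-\kappa}k_T(y),\qquad r_T:=\rho\big(g_T(y')-g_T(\alpha y)\big).\tag{17}$$

The variables $r_T$ are uniformly bounded, and $|r_T|\le C'y^{-\kappa-1}|J|$ by (9). Let $R_T(u)$ be the mean of $r_T$ when $u'$ is drawn from $Q(u,\cdot)$. The family $R_T$ is locally equicontinuous with envelope $C'y^{-\kappa-1}$.

Replacing $Y_t$ by $Y$ changes the conditional mean of $r_T$ by at most $\min(o(1),C'y^{-\kappa-1})$ as $t\to\infty$. This is $o(1)\,y^{-\kappa-1/2}$. Hence (10) and the uniform form of (13) give
$$\langle r_T\rangle=\nu(R_T)+o(1).$$
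Integrating (17) with (14) shows that $\nu(R_T)=(\log T)^{-\kappa}\nu(k_T)$. Averaging (17) along the actual process therefore gives
$$\Lambda(\log T)^{-\kappa}\nu_0(k_T)=\frac1T\sum_{t\le T}\mathbb E[\mathbb 1_{G_t}k_T(y_t)]+\frac{\langle\mathcal Ag_T\rangle}{\mu_1}+o(1).\tag{18}$$

We use (18) with two choices of $k$.

- If $x_1<0$, then $g_T$ vanishes at $u=T^\beta$ for $\beta\in(\gamma\alpha^{x_1},\gamma)$. Lemma 8 gives $\langle\mathcal Ag_T\rangle\le o(1)$, so the right side of (18) is at most $1+o(1)$.
- If $x_0>0$, the time average tends to $1$, by (4), Markov's inequality and $\mathbb E[D_t^+]/d_t\le\eta^qT^\gamma$. Lemma 8 gives $\langle\mathcal Ag_T\rangle\ge-o(1)$, so the right side is at least $1-o(1)$.

Let $x_0,x_1\to0$ in each case. Since $M\sim H$ and $P$ is uniformly continuous, we obtain $\Lambda(\log T)^{-\kappa}H(\gamma\log T)\to1$ along the subsequence.

Every sequence of horizons has such a subsequence, so $B(T)\sim T/H(\gamma\log T)$. The function $t\mapsto H(\gamma\log t)$ is slowly varying. Thus (6) and Karamata's theorem give
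$$N_i(T)\sim\Big(1+\frac{1-\gamma}\gamma\Big)\frac{\eta^qT^\gamma}{H(\gamma\log T)},$$
which is the stated formula.

### C.4 The oscillation

Let $\alpha>2$, so that $q<2$. Fix the law of $\ell$ and let $b=(\alpha-1)\mu_1\to0$. In this subsection, $c$ and $C$ depend only on $\alpha$ and that law. Put $z_0=\log(1/b)/(\alpha-1)$. We show that $H$ is comparable to an exponential on most of $[z_0,\alpha z_0]$.

*Upper bound.* By (15), $f_V\le1/b$, so $M(z)\le Ce^z/b$ for all $z$. Jensen's inequality gives
$$\mathbb E[e^{-S}]\le\prod_{n\ge1}\big(\mathbb E[Y^{-1/\alpha}]\big)^{\alpha^{1-n}}\le C.$$
Hence $\tilde M(z)\le Ce^z/b$.

*Lower bound.* Taking means in (3) and arguing as in (8) gives $b=\mathbb E[V-\Phi]\ge c\,\mathbb E[V\wedge1]$. Thus $\Pr[V\le Cb]\ge1/2$ for small $b$. Since $\Phi\le V^\alpha\xi^{1-\alpha}$, we get $\Pr[\Phi\le Cb^\alpha]\ge c$.

Equation (3) now implies $f_V(v)\ge c/b$ for $Cb^\alpha<v\le b$. Integrating over $[e^{-(\alpha-1)z},2e^{-(\alpha-1)z}]$ gives $M(z)\ge ce^z/b$ for $z\in[z_0+C,\alpha z_0-C]$. The law of $S$ does not depend on $b$, so the same holds for $\tilde M$ with other constants.

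*Comparison with a power.* The error in (16) is at most
$$C\,\mathbb E[V^{1-q}]\le C\,\mathbb E[(b\mathsf e')^{1-q}]\le Ce^{z_0},$$
which is negligible against $e^z/b$. Therefore
$$|\log H(z)-z-\log(1/b)|\le C\qquad\text{on }[z_0+C,\ \alpha z_0-C].$$
Fix equally spaced $x_1<x_2<x_3$ in $(1,\alpha)$. At the points $x_jz_0$, the second difference of $\log H$ stays bounded. That of $\kappa\log z$ equals $\kappa\log(x_1x_3/x_2^2)$, which tends to $-\infty$ because $\kappa\to\infty$. Hence the oscillation of $\log P$ tends to infinity. ∎

## D Proof of Proposition 5

Fix $i\ne1$. Constants here may depend on the instance, $K$ and $\eta$. Since $\hat L_{t,1}=0$, the gap $D_t$ is nondecreasing. By Lemma 1, $w_t$ is within constant factors of $(1+\eta_tD_t)^{-\alpha}$.

**Upper bound.** Let $h=\theta+1/\alpha<1$, let $\epsilon>0$ be small, and let $n$ be large. If $n/2\le t<n$ and $D_t<n^{h-\epsilon}$, then $w_t\ge2/\tau$ for $\tau=Cn^{1-\alpha\epsilon}$. In that case (2) gives
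$$\mathbb E_t[e^{-\hat\ell_{t,i}/\tau}]\le1-\frac{\mu_i}\tau+\frac{\mu_i}{w_t\tau^2}\le1-\frac{\mu_i}{2\tau}.$$
Iterating this bound for $e^{-D_t/\tau}\mathbb 1[D_t<n^{h-\epsilon}]$ yields
$$\Pr[D_n<n^{h-\epsilon}]\le\exp\Big(\frac{n^{h-\epsilon}-\mu_i\lfloor n/2\rfloor/2}\tau\Big)\le e^{-cn^{\alpha\epsilon}}.$$

Outside this event, $w_t\le Cn^{-1+2\alpha\epsilon}$ throughout $[n,n^{1+\epsilon}]$. By (2) and the Paley–Zygmund inequality, each play in this interval has conditional probability at least $c$ of raising the gap above $cn^{1-2\alpha\epsilon}$. After that, $w_t\le n^{-1-\epsilon}$ for the rest of the interval, since $\alpha(1-\theta)>1$ and $\epsilon$ is small.

The expected number of plays in $[n,n^{1+\epsilon}]$ is therefore bounded. Apart from a bounded initial segment, $O(\log\log T)$ such intervals cover $[1,T]$.

**Lower bound.** With probability at least $1/2$, $D_n\le2n$. Let $n'=\lceil n^{1/\theta}\rceil$. On this event, either arm $i$ is played in $[n,n')$, or $\eta_{n'}D_{n'}\le2\eta$ and hence $w_{n'}\ge c$. So $[n,n']$ contains a play with probability at least $c$. There are $\Omega(\log\log T)$ disjoint intervals of this form in $[1,T]$. ∎
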